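# A short proof of the extended sum formula for subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Revalski and Théra proved that if two proper lower semicontinuous convex functions on a real Banach space are finite at a common point, then the extended sum of their subdifferentials is the subdifferential of their sum. We give a short proof of this theorem from the separation theorem and the Brøndsted–Rockafellar lemma alone. The argument rests on one inequality for a single convex function. The maximal monotonicity of subdifferentials is not used, and comes out as a special case.

**Key words:** convex functions, subdifferentials, enlargements, extended sum, maximal monotonicity

**2020 AMS Subject Classification:** 47H05, 49J52, 52A41

## 1 Introduction

Without a qualification condition, the pointwise sum $\partial f+\partial g$ of two convex subdifferentials can be strictly smaller than $\partial(f+g)$. Hiriart-Urruty and Phelps [HUPh] recovered the missing subgradients by adding $\varepsilon$-subdifferentials, taking weak star closures and letting $\varepsilon$ go to zero. Revalski and Théra [RT] carried this construction over to arbitrary monotone operators by means of $\varepsilon$-enlargements (see [BuISv, MaT]), and called the result the *extended sum*. Their main result ([RT], Theorem 4.4) is the formula

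$$\partial(f+g)=\partial f\underset{ext}{+}\partial g$$

for proper lower semicontinuous convex functions $f,g$ on a Banach space whose domains meet. The enlargement of $\partial f$ can be much bigger than the $\varepsilon$-subdifferential of $f$, so the difficulty is to show that the right hand side is not too large.

The proof in [RT] draws on three theorems: the Hiriart-Urruty–Phelps formula, Rockafellar's theorem [Ro] on the maximal monotonicity of subdifferentials, and the description of $\partial(f+g)$ by nets of subgradients at nearby points, due to Penot and Thibault. The shortest route known to us goes through a later theorem of García, Lassonde and Revalski [GLR], by which the extended sum of two maximal monotone operators is monotone. One uses Rockafellar's theorem for $f$ and $g$ to apply this result, then the Hiriart-Urruty–Phelps formula to see that the extended sum contains $\partial(f+g)$, and finally Rockafellar's theorem for $f+g$.

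Here the maximality theorem, the calculus with nets and the monotonicity of the extended sum are all dispensed with. In their place we prove, by one application of the Brøndsted–Rockafellar lemma, the following fact. If $(x,x^*)$ is in the graph of the $\varepsilon$-enlargement of $\partial f$, then moving any point one sixth of the way towards $x$ increases $f-x^*$ by at most $\varepsilon/3$. Such inequalities can be added, and they survive weak star closure. Hence, for $(x,x^*)$ in the graph of the extended sum, the same move never increases $f+g-x^*$. Repeating the move shows that $x$ minimizes this function, which is the difficult inclusion.

We apply the Brøndsted–Rockafellar lemma in an equivalent norm adapted to a given approximate subgradient. This device is due to Borwein [Bo], and Voisei ([V], Theorem 20) also applies the lemma after renorming in a proof of Rockafellar's theorem. Other short proofs of that theorem can be found in [IZ, MSv]. What we add is the inequality just described and its use for sums.

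Notation and the two classical tools are collected in Section 2. The inequality is the subject of Section 3. In Section 4 we prove both inclusions of the formula, including the half of the Hiriart-Urruty–Phelps theorem that is needed.

## 2 Some preliminary facts

Throughout, $(X,\|\cdot\|)$ is a real Banach space, $X^*$ is its dual, $\langle\cdot,\cdot\rangle$ is the pairing and $w^*$ is the weak star topology. We write $\Gamma(X)$ for the set of lower semicontinuous convex functions $f:X\to\mathbf R\cup\{+\infty\}$ whose domain $\operatorname{dom}f:=\{x: f(x)<+\infty\}$ is nonempty. For $\varepsilon\ge0$ and $x\in\operatorname{dom}f$ put

$$\partial_\varepsilon f(x):=\{x^*\in X^*: f(y)\ge f(x)+\langle y-x,x^*\rangle-\varepsilon\ \text{ for all } y\in X\}.$$

Outside $\operatorname{dom}f$ this set is taken to be empty. The subdifferential is $\partial f:=\partial_0f$.

A monotone operator $A$ from $X$ to $X^*$, with graph $\operatorname{Gr}(A)$, has the *$\varepsilon$-enlargement*

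$$A^\varepsilon x:=\{x^*\in X^*:\langle z-x,z^*-x^*\rangle\ge-\varepsilon\ \text{ for all }(z,z^*)\in\operatorname{Gr}(A)\}.$$

The *extended sum* [RT] of two monotone operators is given by

$$(A\underset{ext}{+}B)(x):=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}^{\,w^*}.$$

Adding the inequalities that define $x^*\in\partial_\varepsilon f(x)$ and $z^*\in\partial f(z)$, taken at $z$ and at $x$ respectively, gives

$$\partial_\varepsilon f(x)\subset(\partial f)^\varepsilon x. \tag{2.1}$$

By a *minorant* of $f$ we mean a continuous affine function $\ell\le f$, and $\ell'\in X^*$ denotes its linear part. Directly from the definitions,

$$\ell'\in\partial_\delta f(y)\quad\text{whenever}\quad f(y)-\ell(y)\le\delta. \tag{2.2}$$

Our first tool is the separation theorem, together with its standard consequence that *every $f\in\Gamma(X)$ is the pointwise supremum of its minorants*. The second is the following lemma.

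**Lemma 2.1** (Brøndsted and Rockafellar [BrRo]) *Let $p$ be an equivalent norm on $X$, $f\in\Gamma(X)$, $\delta\ge0$ and $y^*\in\partial_\delta f(y)$. Then there is $(z,z^*)\in\operatorname{Gr}(\partial f)$ such that*

$$p(z-y)\le\delta\qquad\text{and}\qquad\langle u,z^*-y^*\rangle\le p(u)\ \text{ for all }u\in X.$$

For $\delta>0$ this is the usual statement in the Banach space $(X,p)$, whose bounds $\lambda$ and $\delta/\lambda$ are taken with $\lambda=\delta$. For $\delta=0$ one takes $(z,z^*)=(y,y^*)$.

## 3 Enlargements of subdifferentials

An element $x^*$ of $(\partial f)^\varepsilon x$ need not give any bound on $f(x)$. For example, let $\varepsilon>0$, and on the real line let $f(t)=-\varepsilon\log t$ for $t>0$ and $f(t)=+\infty$ otherwise. Then $0\in(\partial f)^\varepsilon0$, although $f(0)=+\infty$. We do get a bound if we go only part of the way towards $x$.

**Proposition 3.1** *Let $f\in\Gamma(X)$, $\varepsilon\ge0$ and $x^*\in(\partial f)^\varepsilon x$. Then for every $y\in\operatorname{dom}f$*

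$$f\Big(y+\frac{x-y}{6}\Big)\le f(y)+\Big\langle\frac{x-y}{6},x^*\Big\rangle+\frac{\varepsilon}{3}.$$

**Proof:** Replacing $f$ by $f(x+\cdot)-\langle\cdot,x^*\rangle$, we may assume that $x=0$ and $x^*=0$. Thus $\langle z,z^*\rangle\ge-\varepsilon$ on $\operatorname{Gr}(\partial f)$, and it suffices to show that $\ell(5y/6)\le f(y)+\varepsilon/3$ for every minorant $\ell$ of $f$. Put

$$a:=\langle y,\ell'\rangle,\qquad\delta:=f(y)-\ell(y)\ge0.$$

Since $\ell(5y/6)=f(y)-\delta-a/6$, the inequality to be proved reads

$$-\varepsilon\le\frac a2+3\delta. \tag{3.1}$$

This is clear if $a\ge0$, so let $a<0$. For $\eta>0$ consider the equivalent norm

$$p(u):=\tfrac12|\langle u,\ell'\rangle|+\eta\|u\|.$$

By (2.2) and Lemma 2.1 there is $(z,z^*)\in\operatorname{Gr}(\partial f)$ with $p(z-y)\le\delta$ and

$$\langle u,z^*\rangle\le\langle u,\ell'\rangle+p(u)\le3p(u)\quad\text{for all }u\in X.$$

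Using the first bound for $u=y$ and the second for $u=z-y$, we get

$$-\varepsilon\le\langle y,z^*\rangle+\langle z-y,z^*\rangle\le a+p(y)+3\delta=\frac a2+\eta\|y\|+3\delta.$$

Letting $\eta\to0$ gives (3.1). ■

Inequality (3.1) is a rough form of an estimate of Burachik and Svaiter [BuSv] for enlargements of maximal monotone operators. The argument above reaches it without knowing that $\partial f$ is maximal.

## 4 Extended sum of subdifferentials

The easier inclusion comes from one half of the Hiriart-Urruty–Phelps formula, which we prove for completeness. The separation argument is an instance of the familiar one identifying the epigraph of the conjugate $(f+g)^*$ with the weak star closure of the sum of the epigraphs of $f^*$ and $g^*$ (cf. [BuJ]).

**Proposition 4.1** (Hiriart-Urruty and Phelps [HUPh]) *Let $f,g\in\Gamma(X)$ and $x^*\in\partial(f+g)(x)$. Then $x^*\in\overline{\partial_\varepsilon f(x)+\partial_\varepsilon g(x)}^{\,w^*}$ for every $\varepsilon>0$.*

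**Proof:** Put $h:=f+g$, which is finite at $x$. Let $K\subset X^*\times\mathbf R$ be the nonempty convex set of all pairs

$$\big(\ell'+m',\ h(x)-\ell(x)-m(x)\big),$$

where $\ell$ is a minorant of $f$ and $m$ is a minorant of $g$. The second coordinate is the sum of the nonnegative numbers $f(x)-\ell(x)$ and $g(x)-m(x)$. When it is less than $\varepsilon$, the first coordinate lies in $\partial_\varepsilon f(x)+\partial_\varepsilon g(x)$ by (2.2). So it is enough to show that $(x^*,0)$ is in the closure of $K$ in $(X^*,w^*)\times\mathbf R$.

If it is not, the separation theorem gives $d\in X$ and $s\in\mathbf R$ with

$$\sup_{(k^*,r)\in K}\big(\langle d,k^*\rangle-sr\big)<\langle d,x^*\rangle.$$

As $r\ge0$ on $K$, we may increase $s$ and so assume $s>0$. The left hand side then equals

$$s\,\sup_{\ell,m}\big((\ell+m)(x+d/s)-h(x)\big)=s\big(h(x+d/s)-h(x)\big).$$

This is at least $\langle d,x^*\rangle$ because $x^*\in\partial h(x)$, a contradiction. ■

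We come to the main result.

**Theorem 4.2** (Revalski and Théra [RT]) *Let $X$ be a real Banach space and let $f,g\in\Gamma(X)$ satisfy $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. Then*

$$\partial(f+g)(x)=(\partial f\underset{ext}{+}\partial g)(x)\quad\text{for every }x\in X.$$

**Proof:** The inclusion "$\subset$" follows from Proposition 4.1 and (2.1).

Conversely, let $x^*\in(\partial f\underset{ext}{+}\partial g)(x)$. Put $h:=f+g$ and $Ty:=y+(x-y)/6$. Fix $y\in\operatorname{dom}h$ and $\varepsilon>0$. Adding the inequalities of Proposition 3.1 for $f$ and for $g$, we see that

$$h(Ty)\le h(y)+\langle Ty-y,v^*\rangle+\frac{2\varepsilon}{3}$$

for every $v^*\in(\partial f)^\varepsilon x+(\partial g)^\varepsilon x$. The right hand side is $w^*$-continuous in $v^*$, so the inequality also holds for $v^*=x^*$. Letting $\varepsilon\to0$, we find that the function $\varphi:=h-\langle\cdot,x^*\rangle$ satisfies

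$$\varphi(Ty)\le\varphi(y)\quad\text{for all }y\in\operatorname{dom}h.$$

In particular $T$ maps $\operatorname{dom}h$ into itself. Since $T^ny=x+(5/6)^n(y-x)\to x$ and $\varphi$ is lower semicontinuous,

$$\varphi(x)\le\liminf_{n\to\infty}\varphi(T^ny)\le\varphi(y)\quad\text{for all }y\in\operatorname{dom}h.$$

As $\operatorname{dom}h\ne\emptyset$, this says that $h(x)$ is finite and $x^*\in\partial h(x)$. ■

The maximality theorem on which the earlier proofs depend is now a consequence.

**Corollary 4.3** (Rockafellar [Ro]) *For every $f\in\Gamma(X)$ the operator $\partial f$ is maximal monotone.*

**Proof:** Monotonicity is (2.1) with $\varepsilon=0$, and maximality means that $(\partial f)^0x\subset\partial f(x)$ for all $x$. Take $g=0$. Then $0\in(\partial g)^\varepsilon x$ for every $\varepsilon>0$, so $(\partial f)^0x\subset(\partial f\underset{ext}{+}\partial g)(x)=\partial f(x)$. ■
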